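# Minimax Rates for Self-Tuned Plug-and-Play Deconvolution with MMSE and Thresholding Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaptivePnP is a plug-and-play (PnP) method that refits its step size and noise level at every iteration, using a Gaussian model of the residual that the iterates do not obey. We prove that its proximal-gradient version is nevertheless rate optimal on smoothness classes. We treat operators whose singular values decay polynomially and square-summably, or exponentially; in the exponential case the parameter search is capped. Let the denoiser be the minimum mean squared error (MMSE) denoiser of any prior supported on a Sobolev-type ball of radius $B$, and let the image be drawn from that prior. If the noise level $\sigma$ is small and the number of measurements $M$ is large enough, then with high probability the iterates reach the minimax rate of the ball in $O(\log\log(B/\sigma))$ iterations and never leave it. Neither $\sigma$ nor a stopping rule is required. For square operators with polynomial decay, the same holds for a thresholding denoiser that does not know the ball, and the iteration count is sharp for that denoiser. We also find a limitation in the polynomial case: with a fixed tolerance, the method can stall at the rate of linear filtering even on a two-point prior. Sweeping the tolerance removes this loss and attains the minimax rate for entropy-constrained priors up to a factor $\exp(O(\sqrt{\log M}))$.

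## I. Introduction

Plug-and-play (PnP) reconstruction [2] passes an image back and forth between a data-fitting step and a Gaussian denoiser. The user normally supplies the noise level $\sigma$ and a step size $\gamma$. Duba-Sullivan, Reid, Bouman, and Buzzard [1] removed both inputs. Their method, AdaptivePnP, treats the current residual as if it had covariance $\gamma^2AA^{\mathsf T}+\sigma^2I$. It fits the two parameters by identifiable maximum likelihood (IML), which restricts the ratio $\gamma/\sigma$ to a window set by a tolerance $\tau$.

In their experiments the method settles in about five iterations and competes with tuned baselines. However, the covariance model is only "virtual": the actual reconstruction error is neither white nor independent of the noise. It was left open whether the method finds the right parameters, and why it is so fast.

Existing PnP theory addresses other questions. Convergence results identify fixed or stationary points, for a fixed denoiser [3], [4] or a decreasing schedule [5], without bounding their distance to the true image. Regularization results give convergence as the noise vanishes, for contractive denoisers and parameters chosen from the noise level [6], [7]. Closest to our aim, Wolf et al. [8] bound the recovery error for MMSE denoisers at fixed parameters, under an injectivity condition on a tangent cone and a restriction involving the conditioning. None of these works gives a minimax rate or allows the parameters to be fitted to the residual.

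The statistical theory of inverse problems does provide adaptive rates [9], through empirical Bayes [10], early stopping [11], and rules that do not use the noise level [12]. The likelihood in [1] is the one studied by Wahba [13] and MacKay [14]. These analyses concern linear filters or Gaussian priors. In AdaptivePnP, the likelihood is evaluated at the output of a nonlinear denoiser that has already seen the data.

In this paper, we analyze the closed loop. We show that the IML estimator is calibrated *simultaneously for all images near the truth*, which makes the dependence on the data harmless. To our knowledge, this gives the first minimax guarantee for a PnP method tuned from its own residual.

Our main contributions, under the spectral and sample-size conditions stated in the theorems, are:

- A calibration theorem for the IML estimator that does not assume the virtual model (Theorem 1);
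- An oracle inequality for every iterate, which covers the MMSE denoiser of any compactly supported prior, without log-concavity or contractivity (Proposition 3 and Theorem 4);
- Minimax rates on Sobolev-type balls after $O(\log\log(B/\sigma))$ iterations, with matching lower bounds on the error and, for thresholding, on the iteration count (Corollary 5 and Proposition 6); and
- For polynomial spectra, a proof that a fixed window can lose the nonlinear gain of the denoiser, and a moving window that recovers it up to a subpolynomial factor in $M$ (Proposition 6, Theorem 7, and Corollary 8).

Several tools are adapted from elsewhere. Pairing accuracy with preservation of smoothness follows Donoho [15]. The prior-mass argument for MMSE denoisers is the one used for exponential weights and fractional posteriors [16], [17]. The Mellin-transform proof of our maximal inequality follows Cowling [18]. Geometric decrease of the denoiser level is the practice of DPIR [19].

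## II. AdaptivePnP Framework

### A. Iteration

We observe
$$y=Ax^\star+\sigma w,\qquad w\sim\mathcal N(0,I),$$
where $A\in\mathbb R^{M\times N}$ and $M\le N$. Let $\lambda_1\ge\dots\ge\lambda_M\ge0$ be the eigenvalues of $AA^{\mathsf T}$, and let $\phi_1,\dots,\phi_N$ be right singular vectors in the same order. We write $P_\ell$ for the projection onto the first $\ell$ of them and $P_\ell^\perp=I-P_\ell$.

For $\rho>0$, define
$$C_\rho=I+\rho^2AA^{\mathsf T},\quad G_\rho=(I+\rho^2A^{\mathsf T}A)^{-1},\quad g_i=\frac1{1+\rho^2\lambda_i},\quad h_i=1-g_i,$$
$$d(\rho)=\sum_i h_i,\qquad d_2(\rho)=\sum_i h_i^2,\qquad J(\rho)=\log\det C_\rho .$$
Thus $d$ counts the degrees of freedom of the data-fitting step. We have $d\le J$, and $J(\theta\rho)\le\theta^2J(\rho)$ for $\theta\ge1$.

Put $S=d_2-d^2/M=\sum g_i^2-(\sum g_i)^2/M$. The normalized Cramér–Rao bounds of [1] are
$$V_\gamma=\frac{2\sum g_i^2}{MS},\qquad V_\sigma=\frac{2d_2}{MS}.\tag{1}$$
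It is proved in [1, Appendix] that, unless all $\lambda_i$ are equal, $V_\gamma$ is decreasing and $V_\sigma$ is nondecreasing in $\rho$. The identifiable window $\{\max(V_\gamma,V_\sigma)\le\tau^2\}$ is therefore an interval, whose left endpoint we call $\rho_{\inf}$.

We fix $\tau\in(0,1]$ and let $I_\tau$ be the part of the window with $\rho\le\rho_{\max}$. The choice $\rho_{\max}=\infty$ gives the method of [1]. For an image $v$ with residual $z=y-Av$, the IML estimates are
$$\hat\rho\in\arg\min_{\rho\in I_\tau}\mathcal L(\rho),\qquad \mathcal L(\rho)=M\log(z^{\mathsf T}C_\rho^{-1}z)+J(\rho),$$
$$\hat\sigma^2=z^{\mathsf T}C_{\hat\rho}^{-1}z/M,\qquad\hat\gamma=\hat\rho\hat\sigma .$$

AdaptivePnP-PGM [1, Algorithm 1] computes these estimates at $v_k$ and sets
$$x_k=v_k+\hat\rho_k^2A^{\mathsf T}C_{\hat\rho_k}^{-1}(y-Av_k),\qquad v_{k+1}=D_{\hat\gamma_k}(x_k),\tag{2}$$
where $D_\gamma$ is the denoiser. In [1], the start $v_1$ is a denoised version of $A^{\mathsf T}y$. We write $e_k=v_k-x^\star$.

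### B. Forward Operators

Throughout, we assume that for some $a\ge2$:

**(A1)** $d(\rho)\le a\,d_2(\rho)$ whenever $d(\rho)\ge1$.

**(A2)** $1+\rho^2\lambda_{\lceil M/2\rceil}\le a(1+\rho^2\lambda_M)$ for all $\rho\le\rho_{\max}$.

The first is a decay condition on the spectrum. The second holds for every operator if $\rho_{\max}=\lambda_{\lceil M/2\rceil}^{-1/2}$. Appendix A verifies both in the two standard regimes, where $a_0\ge1$:

**(P)** $a_0^{-1}i^{-2p}\le\lambda_i\le a_0i^{-2p}$ with $p>1/2$, and $\rho_{\max}=\infty$.

**(E)** $a_0^{-1}e^{-a_0i^r}\le\lambda_i\le a_0e^{-i^r/a_0}$ with $r>0$, and $\rho_{\max}=\lambda_{\lceil M/2\rceil}^{-1/2}$.

Periodic convolutions with power-law transfer functions of sufficient order satisfy (P), and Gaussian transfer functions satisfy (E). For convolutions, $\|P_\ell^\perp x\|$ is the out-of-band part of $x$.

The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which may change from line to line. They depend only on $a$ and, where these appear, on $a_0,a_1,p,r,s,L$.

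Finally, we fix any $\bar\rho\le\rho_{\max}$ with
$$d(\bar\rho)\ge4a\tau^{-2},\qquad J(\bar\rho)\le c_0M,\qquad\text{and set}\quad\bar E=\sigma\bar\rho\sqrt{J(\bar\rho)},\tag{3}$$
where $c_0$ is a small constant depending only on $a$. The algorithm does not use $\bar\rho$. The radius $\bar E$ is the largest error we allow. Under (P) we assume $\tau^{-2}\le cM$ and take $\bar\rho\asymp M^p$, so that $\bar E\asymp\sigma M^{p+1/2}$.

## III. The IML Estimator Without the Virtual Model

All proofs are in the Appendix.

### A. Calibration

**Theorem 1 (Uniform Calibration).** *There is an event $\Omega_\tau$, of probability at least $1-2e^{-c/\tau^2}$, on which the following hold for every $v$ whose error $e=v-x^\star$ satisfies $\|e\|\le\bar E$.*

*(i) The estimate $\hat\rho$ exists and $d(\hat\rho)\le M/(2a)$. Either $\hat\rho=\rho_{\inf}$ or $\sigma^2\hat\rho^2d(\hat\rho)\le C\|e\|^2$.*

*(ii) For every $\rho\ge\rho_{\inf}$,*
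$$\|C_{\hat\rho}^{-1/2}Ae\|^2+\bigl|M\hat\sigma^2-\sigma^2\|w\|^2\bigr|\le C\Bigl(\frac{\|e\|^2}{\rho^2}+\sigma^2J(\rho)\Bigr).$$

*(iii) $2/3\le\hat\sigma^2/\sigma^2\le2$.*

Part (i) says that, above the floor of the window, $\hat\gamma^2$ is at most a constant times the squared error per degree of freedom. Part (ii) says that $\hat\rho$ is still large enough to remove the visible part of the error. The image $v$ may depend on the data in any way.

Under (P), with $\kappa=2p/(2p+1)$, part (i) and Appendix A give
$$c\,\tau^{-2p}\le\hat\rho\le C\max\{\tau^{-2p},(\|e\|/\sigma)^\kappa\}.\tag{4}$$

### B. The Noise Seen by the Denoiser

Put $\nu_\rho=\rho A^{\mathsf T}C_\rho^{-1}w$ and $\mathcal Z=\{t\nu_\rho:\rho>0,\ 0<t^2\le3/2\}$. When Theorem 1 applies to $v_k$, the input to the denoiser is
$$x_k=x^\star+G_{\hat\rho_k}e_k+\hat\gamma_k\nu,\qquad \nu=(\sigma/\hat\sigma_k)\nu_{\hat\rho_k}\in\mathcal Z.\tag{5}$$
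This noise is colored, and its color depends on the data. The next lemma controls all colors at once.

**Lemma 2 (Maximal Inequality).** *For every subspace $V\subset\mathbb R^N$ with projection $P_V$,*
$$\mathbb E\exp\Bigl(\sup_{\rho>0}\|P_V\nu_\rho\|^2\Bigr)\le2^{\dim V/2}.$$

### C. Denoisers

Let $1\le n\le\ell$ and $L\ge1$. For a given realization of $w$, we say that the denoiser has *profile* $(\ell,n,\beta)$ and *radius* $E$ if two conditions hold.

**(D1)** For all $b\in\mathbb R^N$, $\gamma>0$, and $\nu\in\mathcal Z$,
$$\|D_\gamma(x^\star+b+\gamma\nu)-x^\star\|\le L\|b\|+\beta+\gamma\sqrt n .$$

**(D2)** Some set $\mathcal K\ni v_1$ is invariant under all maps $v\mapsto D_\gamma(x^\star+G_\rho(v-x^\star)+\gamma\nu)$ with $\rho,\gamma>0$ and $\nu\in\mathcal Z$. On $\mathcal K$, we have $\|v-x^\star\|\le E$ and $\|P_\ell^\perp(v-x^\star)\|\le\beta$.

Here $n$ is the effective dimension of the denoiser at $x^\star$. Condition (D2) says that the denoiser does not invent large out-of-band detail. A profile remains valid when $\ell$, $n$, or $\beta$ is increased.

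Let $Q_j$ project onto the band $\{\phi_i:2^j\le i<2^{j+1}\}$, for $j\ge0$.

**Proposition 3 (Two Families of Denoisers).** *Each of the following holds with probability at least $1-e^{-1/\tau^2}$.*

*(a) Let $D_\gamma$ be the MMSE denoiser, for white noise of level $\gamma$, of a compactly supported prior $\pi$. Suppose that $\pi\{x:\|x-x^\star\|\le\delta\}\ge e^{-H}$. Then (D1) holds with*
$$L=12,\qquad\beta=4\delta,\qquad n=32(H+\tau^{-2}+1).$$
*The convex hull of the support of $\pi$ is an invariant set.*

*(b) Assume (P) and $M=N$. Split $\mathbb R^N$ into orthogonal blocks $V$, each contained in one band, and let*
$$D_\gamma(x)=\sum_V\Bigl(1-\frac{\gamma\vartheta_V}{\|P_Vx\|}\Bigr)_+P_Vx,\qquad\text{where}\quad\sum_V2^{\dim V/2}e^{-\vartheta_V^2/6}\le e^{-1/\tau^2}.$$
*For every nonempty set $\mathcal S$ of blocks, (D1) holds with*
$$L=1,\qquad \beta^2=\sum_{V\notin\mathcal S}\|P_Vx^\star\|^2,\qquad n=4\sum_{V\in\mathcal S}\vartheta_V^2.$$
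*The set $\{v:\|Q_jv\|\le C\|Q_jx^\star\|+\|Q_jv_1\|\text{ for all }j\}$ is invariant.*

The blocks in (b) need not diagonalize $A$. We use *dyadic thresholding* to mean the case where the blocks are the bands and $\vartheta_j^2=12(2^j+\tau^{-2})$.

## IV. Reconstruction Error

### A. Oracle Inequality

**Theorem 4 (Oracle Inequality).** *Suppose that $\Omega_\tau$ occurs and that the denoiser has profile $(\ell,n,\beta)$, with $\ell\ge\tau^{-2}$ and radius $E\le\bar E$.*

*(i) There is a constant $C_1$ such that, if $d(\rho_\ell)\ge C_1\ell$ and $\epsilon_\ell=\beta+\sigma\rho_\ell\sqrt{J(\rho_\ell)}$, then for all $k\ge1$,*
$$\|v_k-x^\star\|+\|x_k-x^\star\|\le C(\epsilon_\ell+2^{-k}E).$$

*(ii) Under (P), if $\ell\le cM$ and $\epsilon_\ell=\beta+\sigma\ell^{p+1/2}$, then for all $k\ge1$,*
$$\|v_k-x^\star\|+\|x_k-x^\star\|\le C\epsilon_\ell\,(1+E/\epsilon_\ell)^{\kappa^{k-1}}.$$

The algorithm does not know the profile, so these bounds hold for the best one. The term $\sigma\ell^{p+1/2}$ is the order of the noise error of a spectral cutoff at $\ell$. Part (ii) shows that this level is approached doubly exponentially fast. Both parts hold for all $k$, so early stopping is unnecessary.

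### B. Minimax Rates

For $s,B>0$, define the Sobolev-type ball
$$\mathcal B=\{x:\|P_\ell^\perp x\|\le B(\ell+1)^{-s}\ \text{ for }0\le\ell<N\}.$$
We consider two settings.

1. The prior $\pi$ is any distribution on $\mathcal B$, the image $x^\star\sim\pi$ is independent of $w$, and $D_\gamma$ is the MMSE denoiser of $\pi$. The start $v_1$ is any output of the denoiser.
2. The image $x^\star\in\mathcal B$ is arbitrary, $M=N$, and $D_\gamma$ is dyadic thresholding. The start is $v_1=0$ or $v_1=D_\gamma(A^{\mathsf T}y)$ for any $\gamma$.

**Corollary 5 (Minimax Rates).** *Define $\epsilon_\star$ in one of the following two cases.*

*(a) Assume (P) and either setting. Put $\ell_\star=(B/\sigma)^{2/(2s+2p+1)}$, and suppose that $\ell_\star\ge\tau^{-4}$ and $B\le c\sigma M^{p+1/2}$. Let*
$$\epsilon_\star=B\ell_\star^{-s}=B(\sigma/B)^{2s/(2s+2p+1)}.$$

*(b) Assume (E) and setting 1. Suppose that $\log(B/\sigma)\ge C\tau^{-2r}$ and $M\ge C\log^{1+1/r}(B/\sigma)$. Let*
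$$\epsilon_\star=B\log^{-s/r}(B/\sigma).$$

*Then, with probability at least $1-Ce^{-c/\tau^2}$,*
$$\|v_k-x^\star\|+\|x_k-x^\star\|\le C\epsilon_\star\qquad\text{for all }k\ge C\log\log(3B/\sigma).$$
*In case (a), these iterates also satisfy $\bigl|\hat\sigma_k^2/\sigma^2-\|w\|^2/M\bigr|\le C\ell_\star/M$.*

*Conversely, for some prior on $\mathcal B$, every estimator has error at least $c\epsilon_\star$ with probability at least $c$, even if it knows $\sigma$.*

The lower bounds are classical [9]. In setting 2, the whole procedure is ignorant of $s$, $B$, and $\sigma$.

For a fixed noise level per pixel and the normalized image norm, we have $\sigma\asymp M^{-1/2}$. The hypotheses then hold for all large $M$. In case (a), $\ell_\star=o(\sqrt M)$, so $\hat\sigma_k^2$ is asymptotically equivalent to the mean square of the unobserved noise.

### C. Sharpness

**Proposition 6 (Lower Bounds for the Iteration).** *Assume (P).*

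*(a) In Corollary 5(a), take setting 2 with $v_1=0$ and $B/\sigma\ge C$. For some $x^\star\in\mathcal B$, with probability at least $1-Ce^{-c/\tau^2}$,*
$$\|v_k-x^\star\|\ge\epsilon_\star\,e^{c\sqrt{\log(B/\sigma)}}\qquad\text{for all }k\le c\log\log(B/\sigma).$$

*(b) There is a small constant $c_1>0$ with the following property. Let $C\tau^{-2}\le m\le cM$ be an integer, let $x^\star=c_1\sigma m^{p+1/2}\phi_m$, and use the MMSE denoiser of the uniform prior on $\{0,x^\star\}$. Start from $v_1=0$, or as in [1]. On $\Omega_\tau$,*
$$\min\{\|v_k-x^\star\|,\|x_k-x^\star\|\}\ge\tfrac34\|x^\star\|\qquad\text{for all }k\ge1.$$

The denoiser in (b) has profile $(m,C\tau^{-2},0)$ with high probability. Thus the term $\sigma\ell^{p+1/2}$ in Theorem 4 cannot be reduced, however small $n$ is.

The obstacle is the tuning rule. The two candidate images are about $\sqrt m$ standard deviations apart in the data. The likelihood, however, spreads this discrepancy over $m$ degrees of freedom and does not respond to it.

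## V. Impact of the Identifiable Window

The window itself supplies a remedy. By Appendix A, its floor forces $d(\hat\rho)\ge2\tau^{-2}$. A small tolerance therefore keeps the data-fitting step active where the likelihood would switch it off.

Assume (P). Fix $K\ge2$ and $m_1=cM\ge\tau^{-2}$. Let $m_1,\dots,m_K$ be the geometric sequence ending at $m_K=\tau^{-2}$. The *swept* method is (2) with tolerance $\tau_k=m_k^{-1/2}$ at iteration $k$. This schedule uses no information about the image or the noise level.

**Theorem 7 (Nonlinear Oracle Inequality).** *Suppose that $M\ge C$, that $\Omega_\tau$ occurs, and that the denoiser has profile $(\ell,n,\beta)$, with $\ell\ge\tau^{-2}$ and radius $E\le\sigma M^p$. Then the swept method satisfies*
$$\|v_K-x^\star\|\le L^K\bigl(CKM^{1/K}\bigr)^C\bigl(\beta+\sigma\ell^p\sqrt n\bigr).$$
*The prefactor is at most $e^{C\sqrt{\log M}}$ for $K=\lceil\sqrt{\log M}\rceil$. If $L=1$, it is at most $(\log M)^C$ for $K=\lceil\log M\rceil$.*

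Compared with Theorem 4, the factor $\sqrt\ell$ has been replaced by $\sqrt n$. The noise term now reflects the effective dimension of the denoiser.

**Corollary 8 (Priors of Low Entropy).** *Assume (P) and setting 1, and let $0\le\alpha\le1$ and $a_1\ge1$. Suppose that, for each $\ell\ge1$, the support of $\pi$ can be covered by at most $\exp(a_1\ell^\alpha)$ sets of diameter at most $a_1B\ell^{-s}$. Put*
$$\ell_\alpha=(B/\sigma)^{2/(2s+2p+\alpha)},\qquad\epsilon_\alpha=B\ell_\alpha^{-s}.$$
*Suppose that $M\ge C$, $\ell_\alpha\ge\tau^{-2}$, and $2B\le\sigma M^p$. With probability at least $1-Ce^{-c/\tau^2}$, the swept method with $K=\lceil\sqrt{\log M}\rceil$ satisfies*
$$\|v_K-x^\star\|\le\tau^{-1}e^{C\sqrt{\log M}}\epsilon_\alpha .$$
*For some prior of this kind, every estimator has error at least $c\epsilon_\alpha$ with probability at least $c$.*

When $M$ is polynomial in $B/\sigma$ and $\tau$ is fixed, the swept method thus attains the minimax exponent $2s/(2s+2p+\alpha)$. The two-point prior of Proposition 6(b), with $m=\lfloor\ell_\star\rfloor$, belongs to every one of these classes. A fixed window therefore attains only the worst-case exponent $2s/(2s+2p+1)$, which is strictly smaller for $\alpha<1$.

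## VI. Conclusion

The IML estimator does not need the virtual model to be true. It measures the error of any nearby image well enough to drive AdaptivePnP-PGM to the minimax rate of a smoothness class in a doubly logarithmic number of iterations. For polynomial spectra, a fixed tolerance guarantees no more than the rate of linear filtering, while a swept tolerance also exploits low entropy in the prior.

The results have limits. They concern the PGM variant with global minimization of $\mathcal L$, and they bound the error without asserting that the iterates converge. A trained network is covered only if it satisfies (D1) and (D2). Our constants are too conservative to certify the value $\tau=0.05$ used in [1], and we have not tested the swept method numerically. We do not know whether the factor $e^{C\sqrt{\log M}}$ is necessary.

## Appendix

### A. The Window and the Spectrum

If $1\le d\le M/(2a)$, then (A1) gives
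$$S\ge d_2/2\ge d/(2a).\tag{6}$$
By (1), it follows that $V_\gamma\le4a/d$ and $V_\sigma\le4/M\le4a/d$. Conversely, $\sum g_i^2\le\sum g_i$ gives, for every $\rho$,
$$V_\gamma=\frac{2}{M-(\sum g_i)^2/\sum g_i^2}\ge\frac2d .$$
Take $c_0\le1/(2a)$. Then the $\lambda_i$ are not all equal, $[\rho_{\inf},\bar\rho]\subset I_\tau$, and
$$2\tau^{-2}\le d(\rho_{\inf})\le4a\tau^{-2}.\tag{7}$$

We next sum $h_i\asymp\min(1,\rho^2\lambda_i)$ in the two regimes.

- Under (P), for $\rho\ge1$, we get $d\asymp d_2\asymp\min(\rho^{1/p},M)$ and $J\le C\rho^{1/p}$.
- Under (E), for $\rho\ge2$, we get $d\asymp d_2\asymp\min(\log^{1/r}\rho,M)$ and $J\le C\log^{1+1/r}\rho$.

For smaller $\rho$, both regimes give $d\asymp\rho^2$ and $d_2\asymp\rho^4$. This proves (A1). Assumption (A2) follows from $\lambda_{\lceil M/2\rceil}\le C\lambda_M$ under (P), and from the cap under (E).

Under (P), the inequality $d\le M/4$ forces $\rho^2\lambda_M\le1$. Hence $\rho\asymp d^p$ whenever $1\le d\le M/4$. Together with (7) and Theorem 1(i), this gives (4).

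### B. Proof of Theorem 1

Rescale so that $\sigma=1$, and put $\epsilon=\|e\|$. In the singular bases, $z_i=w_i+\chi_i$, where $\chi_i=-\sqrt{\lambda_i}e_i$ and the $w_i$ are independent standard normals. Write $q(\rho)=\sum g_iz_i^2$. Since $g_i\lambda_i\le\rho^{-2}$,
$$\sum g_i\chi_i^2\le\epsilon^2/\rho^2.\tag{8}$$

*The event.* Put $\eta=1/(128a^4)$, and let $\Omega_\tau$ be the event that
$$\Bigl|\sum_{i\le j}(w_i^2-1)\Bigr|\le\eta(j+2\tau^{-2})\qquad\text{for all }j\le M.$$
For $|\theta|\le1/4$ we have $\mathbb Ee^{\theta(w_i^2-1)}\le e^{2\theta^2}$. The maximal inequality for nonnegative supermartingales, with $\theta=\pm\eta/2$, gives $\mathbb P(\Omega_\tau)\ge1-2e^{-\eta^2/\tau^2}$.

On $\Omega_\tau$, summation by parts gives, for nonincreasing weights $\omega_i\ge0$,
$$\Bigl|\sum\omega_i(w_i^2-1)\Bigr|\le\eta\Bigl(\sum\omega_i+2\omega_1\tau^{-2}\Bigr).\tag{9}$$
Let $\rho\ge\rho_{\inf}$, so that $2\tau^{-2}\le d\le M$ by (7). The left side of (9) is then at most:

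- $2\eta d$ for the weights $h_i$ or $h_i^2$;
- $2\eta M$ for unit weights;
- $4\eta UM$ for nondecreasing weights in $[0,U]$, by subtracting them from $U$.

In particular, $\|w\|^2\le2M$ and $\sum h_iw_i^2\le2d$. Also $z\ne0$, because (3) and (8) give
$$\sqrt{q(\bar\rho)}\ge\sqrt{(1-2\eta-2c_0)M}-\sqrt{c_0M}>0.$$

*Part (i).* Put $\bar h=d/M$, $\bar g=1-\bar h$, and $f_i=(g_i-\bar g)g_i$. Differentiation gives
$$\frac\rho2\mathcal L'(\rho)=\frac M{q(\rho)}\sum f_iz_i^2,\qquad\text{where}\quad\sum f_i=S.$$
By Cauchy–Schwarz,
$$\sum f_iz_i^2\ge\sum f_iw_i^2-2\Bigl(\sum|f_i|w_i^2\Bigr)^{1/2}\Bigl(\sum|f_i|\chi_i^2\Bigr)^{1/2}-\sum|f_i|\chi_i^2.\tag{10}$$
Since $|g_i-\bar g|\le g_M$, (8) gives $\sum|f_i|\chi_i^2\le g_M\epsilon^2/\rho^2$. Fix $\rho\in I_\tau$.

First suppose that $d\le M/(2a)$. Since $f_i=\bar h-(1+\bar h)h_i+h_i^2$, (6) and (9) give
$$\sum f_iw_i^2\ge S-8\eta d\ge d/(4a).$$
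Also $|f_i|\le\bar h+h_i$, so $\sum|f_i|w_i^2\le4d$. By (10),
$$\sum f_iz_i^2\ge\frac d{4a}-\frac{4\epsilon\sqrt d}{\rho}-\frac{\epsilon^2}{\rho^2}.$$
Thus $\mathcal L'(\rho)>0$ whenever $\rho^2d>C\epsilon^2$, with $C$ depending only on $a$.

Now suppose that $d>M/(2a)$, so that $\rho>\bar\rho$. The ratio $S/\sum g_i^2=2/(MV_\gamma)$ increases with $\rho$. By (6), it is at least $1/(4a^2)$ at the point where $d=M/(2a)$. Assumption (A2) gives $\sum g_i^2\ge Mg_M^2/(2a^2)$. Hence $S\ge Mg_M^2/(8a^4)$.

Both $g_i^2$ and $\bar gg_i$ are nondecreasing weights in $[0,g_M^2]$, so
$$\sum f_iw_i^2\ge S-8\eta Mg_M^2\ge\frac{Mg_M^2}{16a^4},\qquad\sum|f_i|w_i^2\le2Mg_M^2.$$
The function $\rho^2g_M(\rho)$ is increasing, and $g_M(\bar\rho)\ge1-d(\bar\rho)/M\ge1/2$. Therefore $\epsilon^2\le c_0M\bar\rho^2\le2c_0M\rho^2g_M$, which gives $\sum|f_i|\chi_i^2\le2c_0Mg_M^2$. For small $c_0$, (10) shows that $\mathcal L'(\rho)>0$.

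In particular, $\mathcal L$ is eventually increasing if $I_\tau$ is unbounded, so a minimizer exists. It either equals $\rho_{\inf}$ or satisfies $\mathcal L'(\hat\rho)\le0$. This proves (i).

*Part (ii).* Put $R(\rho)=\epsilon^2/\rho^2+J(\rho)$, so that $R(\bar\rho)\le2J(\bar\rho)$. If $R(\rho)\ge J(\bar\rho)$, the claim for $\rho$ follows from the claim for $\bar\rho$. We may therefore assume that $\rho\in[\rho_{\inf},\bar\rho]$ and $R=R(\rho)\le M$.

Cauchy–Schwarz gives $g_iz_i^2\le w_i^2+e_i^2/\rho^2$, so $q(\rho)\le\|w\|^2+R$. Since $\mathcal L(\hat\rho)\le\mathcal L(\rho)$ and $J(\hat\rho)\ge0$,
$$q(\hat\rho)\le q(\rho)e^{J(\rho)/M}\le\|w\|^2+7R.\tag{11}$$

For the reverse bound, put $\rho'=\max(\rho,\hat\rho)$. We mark weights at $\rho'$ by a prime and weights at $\hat\rho$ by a hat. If $\hat\rho\le\rho$, then $d(\rho')\le J(\rho)$. Otherwise (i) gives $d(\rho')\le C\epsilon^2/\rho^2$. In both cases,
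$$\sum\hat h_iw_i^2\le\sum h_i'w_i^2\le CR.$$

Put $U^2=\sum\hat g_i\chi_i^2=\|C_{\hat\rho}^{-1/2}Ae\|^2$. Using $1=h_i'+g_i'$ and $g_i'|\chi_i|\le\sqrt{h_i'}\,|e_i|/\rho'$, we obtain
$$\Bigl|\sum\hat g_i\chi_iw_i\Bigr|\le(U+\epsilon/\rho')\Bigl(\sum h_i'w_i^2\Bigr)^{1/2}\le C\sqrt R\,(U+\sqrt R).$$
Consequently,
$$q(\hat\rho)=\|w\|^2-\sum\hat h_iw_i^2+2\sum\hat g_i\chi_iw_i+U^2\ge\|w\|^2+\tfrac12U^2-CR.$$
Comparing this with (11) proves (ii), since $q(\hat\rho)=M\hat\sigma^2$.

*Part (iii).* Part (ii) at $\bar\rho$ gives $|\hat\sigma^2-1|\le2\eta+Cc_0$. This $C$ does not depend on $c_0$, so we may choose $c_0$ to make the bound at most $1/3$. ∎

### C. Proof of Lemma 2

The probability measure $\mu(d\xi)=\frac12\operatorname{sech}(\pi\xi/2)\,d\xi$ has characteristic function $\operatorname{sech}$. Since
$$\frac{\rho\sqrt\lambda}{1+\rho^2\lambda}=\tfrac12\operatorname{sech}\bigl(\log(\rho\sqrt\lambda)\bigr),$$
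we can write
$$\nu_\rho=\frac12\int\rho^{\mathrm i\xi}\zeta_\xi\,\mu(d\xi),\qquad\zeta_\xi=\sum_{\lambda_i>0}\lambda_i^{\mathrm i\xi/2}w_i\phi_i.$$
The factor $\rho^{\mathrm i\xi}$ has modulus one. Jensen's inequality therefore gives
$$\exp\Bigl(\sup_\rho\|P_V\nu_\rho\|^2\Bigr)\le\int\exp\bigl(\|P_V\zeta_\xi\|^2/4\bigr)\,\mu(d\xi).$$

For each $\xi$, we have $\|P_V\zeta_\xi\|^2=w^{\mathsf T}Tw$ for a real symmetric $T$ with $0\preceq T\preceq I$ and $\operatorname{Tr}T\le\dim V$. The integrand has expectation $\det(I-T/2)^{-1/2}$. This is at most $2^{\operatorname{Tr}T/2}$, because $1-t/2\ge2^{-t}$ on $[0,1]$. ∎

### D. Proof of Proposition 3

*Part (a).* Write $u=X-x^\star$ for $X\sim\pi$. Put $Z_u=\sup_\rho|\langle\nu_\rho,u\rangle|/\|u\|$, with $Z_0=0$. By Lemma 2, Fubini's theorem, and Markov's inequality, with the stated probability,
$$W:=\log\mathbb E_\pi e^{Z_u^2}\le\tau^{-2}+1.$$

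Given the input $x^\star+b+\gamma\nu$, the posterior $\Pi$ is proportional to $e^{F(u)}\pi$, where
$$F(u)=-\frac{\|u\|^2}{2\gamma^2}+\frac{\langle b,u\rangle}{\gamma^2}+\frac{\langle\nu,u\rangle}\gamma.$$
For $\nu\in\mathcal Z$, we have
$$|\langle b,u\rangle|\le4\|b\|^2+\frac{\|u\|^2}{16},\qquad\frac{|\langle\nu,u\rangle|}\gamma\le Z_u^2+\frac{3\|u\|^2}{8\gamma^2}.$$
Hence
$$-\frac{\|u\|^2+4\|b\|^2}{\gamma^2}-Z_u^2\le F(u)\le-\frac{\|u\|^2}{16\gamma^2}+\frac{4\|b\|^2}{\gamma^2}+Z_u^2.$$
Jensen's inequality and the upper bound on $F$ give
$$\frac{\|\mathbb E_\Pi u\|^2}{16\gamma^2}\le\log\mathbb E_\Pi e^{\|u\|^2/(16\gamma^2)}\le\frac{4\|b\|^2}{\gamma^2}+W-\log\mathbb E_\pi e^F.$$

Let $\pi_\delta$ be $\pi$ conditioned on $\|u\|\le\delta$. By Jensen's inequality, $\mathbb E_{\pi_\delta}Z_u^2\le H+W$. The lower bound on $F$ then gives
$$\log\mathbb E_\pi e^F\ge-H+\mathbb E_{\pi_\delta}F\ge-2H-W-\frac{\delta^2+4\|b\|^2}{\gamma^2}.$$
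Combining the last two displays,
$$\|\mathbb E_\Pi u\|^2\le128\|b\|^2+16\delta^2+32\gamma^2(H+W),$$
which implies (D1). A posterior mean lies in the convex hull of the support, which proves invariance.

*Part (b).* By Lemma 2 and a union bound, with the stated probability, $\|P_V\nu\|\le\vartheta_V/2$ for all blocks $V$ and all $\nu\in\mathcal Z$. In particular, $D_\gamma(\gamma\nu)=0$.

On each block, $D_\gamma$ is a convex proximal map and hence firmly nonexpansive. Comparing the inputs $u+\gamma\nu$ and $\gamma\nu$ gives
$$\|P_VD_\gamma(u+\gamma\nu)\|^2+\|P_V(D_\gamma(u+\gamma\nu)-u)\|^2\le\|P_Vu\|^2.\tag{12}$$
By the formula for $D_\gamma$, the second term is also at most $4\gamma^2\vartheta_V^2$. Take $u=x^\star$, sum over blocks, and use nonexpansiveness to add $b$. This proves (D1).

For invariance, take $u=G_\rho v+(I-G_\rho)x^\star$. Let $h_-$ and $h_+$ be the smallest and largest $h_i$ in band $j$. Under (P) we have $h_+\le Ch_-$. By (12),
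$$\|Q_jD_\gamma(u+\gamma\nu)\|\le\|Q_ju\|\le(1-h_-)\|Q_jv\|+h_-C\|Q_jx^\star\|.\tag{13}$$
The right side is a convex combination, so the stated set is invariant. ∎

### E. Proof of Theorem 4

By Theorem 1(iii), (5), and (D2), induction shows that every $v_k$ lies in $\mathcal K$. Thus Theorem 1 applies at every step, and (D1) gives
$$\|e_{k+1}\|\le L\|G_{\hat\rho_k}e_k\|+\beta+\sqrt{2n}\,\sigma\hat\rho_k.\tag{14}$$

*Part (i).* Take $C_1\ge4a$, so that $\rho_\ell\ge\rho_{\inf}$ by (7). At $\rho_\ell$, (A1) gives $d/a\le d_2\le\ell+h_\ell d$. Hence $\rho_\ell^2\lambda_\ell\ge h_\ell\ge1/(2a)$.

Write $\epsilon=\max(\|e_k\|,\epsilon_\ell)=\theta^2\epsilon_\ell$, where $\theta\ge1$. Theorem 1(ii) at $\rho=\theta\rho_\ell$ gives
$$\|G_{\hat\rho_k}P_\ell e_k\|^2\le\lambda_\ell^{-1}\|C_{\hat\rho_k}^{-1/2}Ae_k\|^2\le C\Bigl(\frac{\epsilon^2}{\theta^2}+\theta^2\sigma^2\rho_\ell^2J(\rho_\ell)\Bigr)\le C\epsilon\epsilon_\ell.$$
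Adding the out-of-band part, which is at most $\beta$, yields
$$\|G_{\hat\rho_k}e_k\|\le C\sqrt{\epsilon\epsilon_\ell}.\tag{15}$$

If $\hat\rho_k\le\rho_\ell$, the last term of (14) is at most $\sqrt2\,\epsilon_\ell$, since $n\le\ell\le J(\rho_\ell)$. Otherwise, Theorem 1(i) bounds it by
$$C\epsilon\sqrt{\ell/d(\hat\rho_k)}\le C\epsilon/\sqrt{C_1}\le\epsilon/4$$
once $C_1$ is large. Hence $\|e_{k+1}\|\le\|e_k\|/2+C\epsilon_\ell$. Iterating proves the bound for $v_k$.

For $x_k$, note that $\|\nu_\rho\|^2=\sum h_ig_iw_i^2\le2d(\rho)$ for $\rho\ge\rho_{\inf}$. By (5) and Theorem 1(i),
$$\|x_k-x^\star\|\le\|e_k\|+\sigma\hat\rho_k\sqrt{2d(\hat\rho_k)}\le C\max(\|e_k\|,\epsilon_\ell).$$

*Part (ii).* Take $\rho_\ell=C\ell^p$. The two definitions of $\epsilon_\ell$ then agree up to constants. By (4) and the identity $(p+\frac12)(1-\kappa)=\frac12$,
$$\sqrt n\,\sigma\hat\rho_k\le C\sigma\sqrt\ell\,\bigl(\ell^p+(\epsilon/\sigma)^\kappa\bigr)\le C\epsilon_\ell^{1-\kappa}\epsilon^\kappa.$$
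Put $X_k=\max(1,\|e_k\|/\epsilon_\ell)$. Since $\kappa\ge1/2$, (14) and (15) give $X_{k+1}\le CX_k^\kappa$. Therefore $X_k\le C^{1/(1-\kappa)}X_1^{\kappa^{k-1}}$. The bound for $x_k$ follows as before. ∎

### F. Proof of Corollary 5

*Setting 1.* On $\mathcal B$ we have $\|Q_jx\|\le B2^{-js}$. For each band with $2^j\le\ell$, cover this ball to accuracy $B\ell^{-s}2^j/\ell$. The volume bound shows that $(3(\ell/2^j)^{s+1})^{2^j}$ points suffice. The remaining bands have total norm at most $B\ell^{-s}$. Summing over $j$, we can partition $\mathcal B$ into $e^{C\ell}$ cells of diameter $CB\ell^{-s}$.

In a partition into $e^{H_0}$ cells, the cells of mass below $e^{-H_0-1/\tau^2}$ have total mass at most $e^{-1/\tau^2}$. Outside them, Proposition 3(a) applies with
$$H=H_0+\tau^{-2}.\tag{16}$$
For $\ell\ge\tau^{-2}$, we obtain the profile $(C\ell,C\ell,CB\ell^{-s})$ and radius $2B$.

*Setting 2.* By (9), $\|A^{\mathsf T}w\|\le C/\tau$. For either start,
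$$\|Q_jv_1\|\le\|Q_jA^{\mathsf T}y\|\le a_0\|Q_jx^\star\|+\sigma\|Q_jA^{\mathsf T}w\|.$$
Apply Proposition 3(b), with $\mathcal S$ the bands having $2^j\le\ell_\star$. Since $\tau^{-2}\le\sqrt{\ell_\star}$, we get $n\le C\ell_\star$. Since $\sigma/\tau\le\epsilon_\star$, the profile is $(C\ell_\star,C\ell_\star,C\epsilon_\star)$ and the radius is $CB$.

*Upper bounds.* In case (a), take $\ell\asymp\ell_\star$. The hypotheses give $C\ell_\star\le cM$ and $CB\le\bar E$, so Theorem 4(ii) applies. The bound on $\hat\sigma_k$ is Theorem 1(ii) at $\rho=C\ell_\star^p$.

In case (b), $\bar\rho=2B/\sigma$ satisfies (3), and $\bar E\ge2B$. Take $\rho_\ell=(B/\sigma)^{1/2}$ and $\ell\asymp\log^{1/r}(B/\sigma)$, with a small constant. Appendix A gives $\epsilon_\ell\le C\epsilon_\star$, and Theorem 4(i) applies.

*Lower bounds.* In case (b), take $i=\lceil C\log^{1/r}(B/\sigma)\rceil$. The points $\pm Bi^{-s}\phi_i$ lie in $\mathcal B$, and their images under $A$ have norm at most $\sigma$. Every test between them therefore errs with probability at least $c$. For case (a), use the construction in Appendix I with $\alpha=1$. ∎

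### G. Proof of Proposition 6

*Part (a).* Choose $x^\star\in\mathcal B$ with $\|Q_jx^\star\|=cB2^{-js}$ for every band. Put $X_k=\|e_k\|/\epsilon_\star$ and $\ell=\lceil\ell_\star\rceil$. By Proposition 3(b), we have $\|P_\ell^\perp e_k\|\le C\epsilon_\star$ and $\|e_k\|\le CB$.

Suppose that $X_k$ exceeds a large constant, so that $\|P_\ell e_k\|\ge\|e_k\|/2$. Apply Theorem 1(ii) at $\rho=(\|e_k\|/\sigma)^\kappa=\ell_\star^pX_k^\kappa$. This gives
$$\frac{\|e_k\|^2}{4(\hat\rho_k^2+\lambda_\ell^{-1})}\le\|C_{\hat\rho_k}^{-1/2}Ae_k\|^2\le\frac{C\|e_k\|^2}{\rho^2}.$$
Hence $\hat\rho_k\ge c\ell_\star^pX_k^\kappa$, and so $\hat\gamma_k\ge cB\ell_\star^{-s-1/2}X_k^\kappa$.

By (13), $\|Q_jx_k\|\le CB2^{-js}+\hat\gamma_k\vartheta_j/2$. Since $\vartheta_j/2\ge2^{j/2}$, the denoiser erases every band with $2^j\ge C\ell_\star X_k^{-2\kappa/(2s+1)}$. The first such band contributes its whole norm to $e_{k+1}$. Using also $X_k\le CB/\epsilon_\star$, we get
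$$X_{k+1}\ge cX_k^{\kappa'},\qquad\kappa'=\frac{2s\kappa}{2s+1}.$$

Now $X_1\ge c\ell_\star^s$. For $k\le c\log\log(B/\sigma)$, we have $(\kappa')^{k-1}\ge\log^{-1/2}(B/\sigma)$. Induction gives
$$X_k\ge cX_1^{(\kappa')^{k-1}}\ge e^{c\sqrt{\log(B/\sigma)}},$$
and this lower bound stays above the required constant because $B/\sigma\ge C$.

*Part (b).* Write $\epsilon=\|x^\star\|=\sigma(\delta m)^{p+1/2}$, where $\delta$ is a small constant that determines $c_1$. We require $\delta m\ge C\tau^{-2}$.

Suppose that $\|v_k\|\le\epsilon/8$. Then (4) gives $\hat\rho_k\le C(\delta m)^p$, so $\hat\gamma_k^2\le C\epsilon^2/(\delta m)$. On $\Omega_\tau$ we have $w_m^2\le2m$. Therefore
$$\langle x_k,\phi_m\rangle\le\frac\epsilon8+\hat\rho_k^2\lambda_m\epsilon+\sigma\hat\rho_k^2\sqrt{\lambda_m}\,|w_m|\le\epsilon\Bigl(\frac18+C\delta^{2p}+C\delta^{p-1/2}\Bigr)\le\frac\epsilon4.$$

The posterior odds of $x^\star$ against $0$ are then at most
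$$\exp\bigl(-\epsilon^2/(4\hat\gamma_k^2)\bigr)\le e^{-c\delta m}\le1/8.$$
Thus $\|v_{k+1}\|\le\epsilon/8$, and the claim follows by induction.

The start in [1] applies the IML estimator and the denoiser to $x_0=A^{\mathsf T}y$. This vector satisfies $\|x_0-x^\star\|\le C\epsilon$ and $\langle x_0,\phi_m\rangle\le\epsilon/4$. The same odds bound gives $\|v_1\|\le\epsilon/8$. ∎

### H. Proof of Theorem 7

Since $\tau_k\le\tau$, we have $\Omega_\tau\subset\Omega_{\tau_k}$. One value $\bar\rho\asymp M^p$ satisfies (3) for all $\tau_k$, and $E\le\bar E$ because $M\ge C$. Thus (14) holds at every step, as does (4) with $\tau_k$ in place of $\tau$.

If $\ell>m_1$, the claim follows from $\|e_K\|\le\sigma M^p$. Otherwise, put
$$\epsilon=\beta+\sigma\ell^p\sqrt n,\quad X_k=\max(1,\|e_k\|/\epsilon),\quad t_k=(m_k/\ell)^p,\quad\theta=t_k/t_{k+1}.$$
Here $1\le\theta\le M^{p/(K-1)}$ and $t_K\le1\le t_1$.

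The lower bound in (4) gives
$$\|G_{\hat\rho_k}e_k\|\le\beta+\min(1,C/t_k^2)\|e_k\|.$$
The upper bound in (4), together with $\sigma n^{p+1/2}\le\epsilon$, gives
$$\sqrt n\,\sigma\hat\rho_k\le C\epsilon(t_k+X_k^\kappa).$$
Hence, for a fixed constant $C_2\ge1$,
$$X_1\le C_2t_1,\qquad X_{k+1}\le\min(L,C_2/t_k^2)X_k+C_2(t_k+X_k^\kappa).\tag{17}$$

Put $Y=(3C_2\theta)^{1/(1-\kappa)}$. If $X_k\le Yt_k$ and $t_k^2\ge3C_2\theta$, then each of the three terms in the recursion is at most $Yt_k/(3\theta)$. In that case, $X_{k+1}\le Yt_{k+1}$. Let $k_0\le K$ be the first index with $t_{k_0}^2<3C_2\theta$. By induction,
$$X_{k_0}\le Yt_{k_0}\le(C\theta)^C.$$

For $k\ge k_0$, (17) gives $X_{k+1}\le LX_k+C\sqrt\theta\,X_k^\kappa$. By concavity of $t\mapsto t^{1-\kappa}$,
$$X_{k+1}^{1-\kappa}\le(LX_k)^{1-\kappa}+C\sqrt\theta.$$
Iterating at most $K$ times gives $X_K\le L^K(CK\theta)^C$. ∎

### I. Proof of Corollary 8

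The covering hypothesis, (16), and Proposition 3(a) give the profile
$$\bigl(C\ell_\alpha,\ C(\ell_\alpha^\alpha+\tau^{-2}),\ C\epsilon_\alpha\bigr)$$
and radius $2B$. The hypotheses imply $\tau^{-2}\le\ell_\alpha\le M^{p/(p+s)}\le m_1$. Since $\sigma\ell_\alpha^{p+\alpha/2}=\epsilon_\alpha$, Theorem 7 gives the upper bound.

For the lower bound, put $\ell=\lfloor\ell_\alpha\rfloor$ and $n=\lfloor\ell^\alpha\rfloor$. Let $\pi$ be uniform on the points
$$\frac{c\epsilon_\alpha}{\sqrt n}\sum_{i=\ell+1}^{\ell+n}\pm\phi_i.$$
These points lie in $\mathcal B$. At scales $\ell'\le\ell$, one set covers them. At scales $\ell'>\ell$, the $2^n\le\exp((\ell')^\alpha)$ singletons cover them. Thus the covering hypothesis holds.

The signs are independent, and each is observed with signal-to-noise ratio at most one. Every estimator therefore gets each sign wrong with probability at least $c$. It follows that, with probability at least $c$, it gets at least $cn$ signs wrong. Its error is then at least $c\epsilon_\alpha$. ∎
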